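# Insuring Algorithmic Decision-making against Invalid Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variables give bandit algorithms logarithmic regret on endogenous data, but the data generated by a settled policy need not reveal whether the instruments are valid. We determine the price of protection against their failure. With $p$ covariates and horizon $T$, any algorithm can be audited so that its regret rises by a small fraction plus a premium of order $B\ge p+\log T$, while its regret under arbitrary endogeneity is of order at most $\sqrt{pT/B}+p^{2/3}T^{1/3}$. We prove a matching lower bound, with no logarithmic gap, whatever the identifying assumption. In fixed dimension, logarithmic regret under valid instruments is compatible with regret $\sqrt{T/\log T}$ under invalid ones, and with nothing better. When $T\le p^4$, the minimax guarantee is free up to a constant factor. The audit randomizes near-ties. It is cheap because checking a decision rule takes fewer experiments than learning one.

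## 1 Introduction

This paper asks what it costs to protect an online learning algorithm against the failure of its identifying assumption. Li, Luo, and Zhang (2021) show that a contextual bandit algorithm fed with endogenous data can settle on a wrong policy, because the data selected by that policy confirm the estimates that produced it. They call this error *self-fulfilling bias*. Their remedy, the IV-Greedy algorithm, uses instrumental variables (IVs) and has regret $\mathcal O(\log T)$.

The remedy is only as good as the instruments. Consider a retailer who chooses between two offers according to how long a customer has browsed. Browsing time is endogenous, so the retailer instruments it with the local weather. If the weather also affects spending directly, the estimates are biased again. The retailer may never find out, since a wrong policy with invalid IVs can generate exactly the same data as a right policy with valid ones.

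The retailer could abandon the IVs and learn by randomizing offers, which is safe but slow. She would rather buy insurance: pay a small amount of extra regret in exchange for a cap on her regret if the IVs fail. We call the extra regret the *premium* and the cap the *guarantee*. We show that the best guarantee available for a premium $B$ is, up to constants,

$$
G(B)=\sqrt{\frac{pT}{B}}+p^{2/3}T^{1/3}. \tag{1}
$$

Our first result is an audit that attains (1). It can be attached to any algorithm and observes only the covariates and the arms that the algorithm pulls. It therefore applies equally to IV-Greedy, to least squares, and to a model trained on confounded historical data.

Our second result shows that (1) cannot be improved. An algorithm with regret $B$ in even one regular environment with normal noise has regret of order at least $G(B)$ in another. The trade-off is thus the same for every identifying assumption.

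Two consequences stand out. First, IV-Greedy can keep its logarithmic regret while acquiring a guarantee of order $\sqrt{T/\log T}$. Second, learning without IVs costs $p^{2/3}T^{1/3}$, but securing that same rate as a guarantee costs only $(T/p)^{1/3}$, which is $p$ times less, plus a setup cost of $p+\log T$. For $T\le p^4$ the total is of order $p$, an amount that every algorithm loses even with valid IVs.

These results address the closing question of Li, Luo, and Zhang (2021), which is how ex-ante exploration (instruments) and ex-post exploration (randomized actions) interact. It is optimal to use the former to estimate and the latter to test.

Our paper contributes to the literature on bandits with endogeneity. One branch assumes valid IVs (Kallus 2018; Zhang, Chen, and Singh 2022; Della Vecchia and Basu 2023). Another removes an arm-independent confounder by randomization and obtains worst-case regret of order $\sqrt T$, up to logarithms (Greenewald et al. 2017; Krishnamurthy, Wu, and Syrgkanis 2018; Kim, Kim, and Oh 2025). We use the latter idea, but confine it to near-ties, as in the tie-breaker design (Owen and Varian 2020; see also Narita and Yata 2021). To our knowledge, neither branch offers an algorithm that has logarithmic regret under a margin condition and is also protected against invalid IVs.

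Our paper also contributes to the study of trade-offs between efficiency and robustness. The insurance analogy is due to Anscombe (1960). Bickel (1984) and Armstrong, Kline, and Sun (2025) study such trade-offs when the data are given. The closest bandit results are the Pareto frontiers of Lattimore (2015) and Liu, Attias, and Roy (2024). There the product of the two regrets is at least of order $T$, so a logarithmic premium would buy almost nothing. Testing a model and switching on rejection is also a familiar device (Bubeck and Slivkins 2012; Ghosh, Chowdhury, and Gopalan 2017; Bastani, Bayati, and Khosravi 2021). Our gain in dimension comes from the gap between testing and estimation (Ingster, Tsybakov, and Verzelen 2010), in the spirit of Goldwasser et al. (2021).

Section 2 sets out the model, and Section 3 gives an example. Section 4 describes the audit. Section 5 states the results, and Section 6 concludes. All proofs are in the Appendix.

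## 2 Background

We use the model of Li, Luo, and Zhang (2021). There are $K\ge2$ arms, and $T\ge p\ge2$. In period $t$ the agent observes covariates $v_t\in\mathbb R^p$ and candidate instruments $z_t$. She pulls an arm $a_t$ and receives

$$
R_t=v_t^\top\alpha_{a_t}+\varepsilon_t .
$$

The triples $(v_t,z_t,\varepsilon_t)$ are i.i.d. The noise may depend on both $v_t$ and $z_t$, and we impose no orthogonality condition. An *environment* consists of the distribution of these triples and the coefficients $\alpha_1,\dots,\alpha_K$. The agent knows neither.

Write $\delta_{ij}=\alpha_i-\alpha_j$. The oracle pulls $a^*(v)=\arg\max_i v^\top\alpha_i$. Define

$$
\mathrm{gap}(v,a)=\max_i v^\top\alpha_i-v^\top\alpha_a,
\qquad
\mathsf{Regret}=\mathbb E\sum_{t=1}^T\mathrm{gap}(v_t,a_t).
$$

A *policy* $\pi$ is a possibly randomized map from $(v,z)$ to arms, and $\rho(\pi)$ denotes its expected gap. An *algorithm* chooses a policy $\pi_t$ from the history before period $t$, so its regret is $\mathbb E\sum_t\rho(\pi_t)$.

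Theorem 1 of Li, Luo, and Zhang (2021) states that IV-Greedy has regret $\mathcal O(\log T)$. It assumes bounded covariates and instruments, sub-Gaussian noise, a rank condition, a margin condition, and the validity condition $\mathbb E[z_t\varepsilon_t]=0$. Our concern is the last of these.

## 3 Undetectable Invalidity: An Example

Let $v=(1,x)^\top$ with $x$ uniform on $[-1,1]$. Arm 1 pays $x+\varepsilon$ and arm 2 pays $\varepsilon$, and the IVs are valid. The oracle pulls arm 1 when $x>0$.

Now fix $u\in(0,1)$ and consider a second environment. Its noise is $\varepsilon'=\varepsilon+u\,\mathbb I(x>0)$. Arm 1 pays $x-u+\varepsilon'$ and arm 2 pays $\varepsilon'$. The optimal cutoff is $u$, and the cutoff $0$ loses $u^2/4$ per period.

Under the cutoff $0$, the reward is $\max(x,0)+\varepsilon$ in both environments. Every estimate and every overidentification test therefore has the same distribution in the two. Self-fulfilling bias has returned, and only a departure from the policy can expose it.

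A heuristic calculation shows how cheap the departure can be. Suppose the agent tosses a coin whenever $|x|\le h$. In the first environment this costs $B\approx Th^2$, because few customers are affected and each loses little. It yields $Th$ randomized observations, enough to detect $u$ once $u^2\gg1/(Th)$. An undetected error then costs at most

$$
Tu^2\approx 1/h\approx\sqrt{T/B}.
$$

With $p$ covariates, $n$ randomized observations detect a squared error of order $\sqrt p/n$, although they estimate the boundary only to squared error $p/n$. This suggests the first term of (1). The second term is the cost of learning the boundary after a detection. Its exponent is that of cube-root asymptotics (Kim and Pollard 1990).

## 4 The Audit Algorithm

### 4.1 Structure

The inputs are a base algorithm $\mathcal A$, the horizon $T$, a premium $B$, and an integer $\nu\ge1$ that controls how often $\mathcal A$ is audited. The constants $r,C_1,\dots,C_4$ are chosen in the Appendix. We abbreviate $G=G(B)$.

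**Phase 1: Localization.** Pull arms uniformly at random for $T_1=\lceil C_1(p+\log T)\rceil$ periods, and run ordinary least squares (OLS) on each arm. For $i<j$, let $e_{ij}$ be the unit vector in the direction of $\widehat\alpha_i-\widehat\alpha_j$, or any unit vector if this is undefined. The OLS bias is common to all arms and cancels in these differences.

The later phases use decision rules near this rough estimate. A *rule* is an element of the ball

$$
\mathcal W=\{w=(w_{ij})_{i<j}:\ w_{ij}\perp e_{ij},\ \|w\|\le r\}.
$$

Put $\theta_{ij}(w)=e_{ij}+w_{ij}$ and $\theta_{ji}(w)=-\theta_{ij}(w)$. The rule prefers $i$ to $j$ when $v^\top\theta_{ij}(w)>0$. It assigns to arm $a$ the loss

$$
\ell_w(v,a)=\sum_{j\ne a}\bigl(v^\top\theta_{ja}(w)\bigr)_+ .
$$

A pair $i<j$ is an *$h$-tie* if $|v^\top\theta_{ij}(w)|\le h$ and the rule prefers both $i$ and $j$ to every other arm. At most one pair can be an $h$-tie.

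A *tie-breaking period* with rule $w$ and width $h$ works as follows. If $i<j$ is an $h$-tie, draw a fair sign $\xi$, and pull $i$ if $\xi=1$ and $j$ if $\xi=-1$. If there is no tie, pull an arm that minimizes $\ell_w(v,\cdot)$. Record the *score* $\psi=(\psi_{ij})_{i<j}$, where

$$
\psi_{ij}=\frac2h\,\mathbb I(i<j\text{ is an }h\text{-tie})\,\xi R\,P_{ij}v
$$

and $P_{ij}$ is the projection onto $e_{ij}^\perp$. Two procedures are built from such periods.

> **Procedure Learn.** Start at $w_1=0$. In step $t$, run a tie-breaking period with rule $w_t$ and width $h_t=(p/(t+p))^{1/3}$. Let $w_{t+1}$ be the projection of $w_t+C_2\psi_t/(t+p)$ onto $\mathcal W$.

> **Procedure Audit$(w,n,Q)$.** Set $h=\sqrt p/Q$. Run stages $k=0,1,\dots$, stopping as soon as $n$ periods have been used.
>
> Stage $k$ has levels $j=0,\dots,J_k$, where $J_k$ is the largest integer with $16^{J_k}h^2\le2^{-k}$. At level $j$:
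>
> 1. Run $2N$ tie-breaking periods with rule $w$ and width $4^jh$, where $N=\lceil C_42^{k-j}Q\rceil$.
> 2. Let $U$ be the inner product of the average scores of the first $N$ and the last $N$ periods.
> 3. If $U\le C_32^{-k}$, go to stage $k+1$. Otherwise raise an *alarm* and go to level $j+1$.
>
> After an alarm at level $J_k$, run Learn for the rest of the $n$ periods.

**Phase 2: Delegation.** Divide time into blocks, each made of $\nu$ *delegated* periods followed by one *audit* period. The base algorithm chooses the arms in delegated periods and sees the data from those periods only. Group the blocks into epochs $l=0,1,\dots$, with $n_l=2^lp$ blocks in epoch $l$. In epoch $l$:

1. *Imitate.* Let $w^l$ minimize $\sum_t\ell_w(v_t,a_t)$ over $\mathcal W$, where the sum runs over the delegated periods of epoch $l-1$. Set $w^0=0$.
2. *Check.* In the audit periods, run Audit$(w^l,n_l,Q_l)$ with $Q_l=G\,(n_l/T)^{1/3}$.
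3. *Charge.* In each delegated period, charge $\mathcal A$ the amount $\ell_w(v_t,a_t)$. Here $w$ is the rule to be used in the audit period of the current block, which is known when the block starts.

**Phase 3: Takeover.** If the total charge over all epochs exceeds $\nu G$, dismiss $\mathcal A$ and run Learn in every remaining period.

The imitation step is a convex program. It uses the suboptimality loss of inverse optimization (Mohajerin Esfahani et al. 2018). Learn is a stochastic approximation in the style of Kiefer and Wolfowitz (1952) that samples near the boundary, as in Balcan, Broder, and Zhang (2007).

### 4.2 Key Features of the Algorithm

*Audit periods are fixed by the calendar.* If we intervened at every near-tie and withheld those periods from $\mathcal A$, its sample would be selected on $v_t$. That selection could itself invalidate the IVs. A fixed schedule gives $\mathcal A$ the i.i.d. arrivals for which it was designed.

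*The audit measures a length.* The statistic $U$ estimates the squared length of the mean score without estimating its direction. This is why $p$ enters the first term of (1) under a square root.

*Suspicion widens the experiment.* Repeating one test until false alarms are rare would cost a logarithmic factor. Instead, each level has four times the width and half the duration of the previous one. A good rule seldom reaches the expensive levels, and a bad rule passes through all of them quickly. Moscarini and Smith (2001) study a related dependence of the intensity of experimentation on beliefs.

## 5 Theoretical Results

**Assumption 1.** For some $L\ge2$, the following hold for all arms $i\ne j$, all unit vectors $u$, and all unit vectors $\theta$ within distance $1/L$ of $\delta_{ij}/\|\delta_{ij}\|$.

(i) $\mathbb E e^{(v^\top u)^2/L^2}\le2$, $\ \mathbb E e^{\varepsilon^2/L^2}\le2$, $\ \mathbb E(v^\top u)^2\ge1/L$, $\ \|\alpha_i\|\le L$, and $\|\delta_{ij}\|\ge1/L$.

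(ii) For all $h>0$,
$$\mathbb E\bigl[(1+|v^\top u|^{10}+\varepsilon^4)\,\mathbb I(|v^\top\theta|\le h)\bigr]\le Lh.$$

(iii) Let $F_{ij}$ be the event that $v^\top\delta_{ik}\ge1/L$ and $v^\top\delta_{jk}\ge1/L$ for all $k\notin\{i,j\}$. If $u\perp\theta$ and $0<h\le1/L$, then
$$\Pr\bigl(|v^\top\theta|\le h,\ |v^\top u|\ge1/L,\ F_{ij}\bigr)\ge h/L .$$

We call such an environment *$L$-regular*. Throughout, $c$ and $C$ denote positive constants that depend only on $K$ and $L$.

Conditions (ii) and (iii) form a two-sided margin condition, which is stronger than the one-sided condition of Li, Luo, and Zhang (2021). Near-ties must be neither too common nor too rare, and they must involve varied customers. On the other hand, nothing is assumed about the instruments, and $\mathbb E[\varepsilon\mid v,z]$ need not be small or continuous.

For examples, let $v=(1,x^\top)^\top$ and let $\varepsilon$ be any bounded function of $(v,z)$ plus independent normal noise. With two arms and fixed $p$, it suffices that $x$ have bounded support and a bounded density that is bounded below near one point of the oracle's boundary. With $K$ arms, it suffices that $x$ be standard normal, the coefficients be bounded, and the slope parts of $\delta_{21},\dots,\delta_{K1}$ have a Gram matrix bounded away from singularity. In the normal case $L$ does not depend on $p$, because each condition concerns a projection of $x$ of dimension at most $K+1$.

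### 5.1 Regret Analysis

**Theorem 1.** *There are constants $r,C_1,\dots,C_4$, depending only on $K$ and $L$, with the following property. Let $\mathcal A$ be any algorithm, $B\ge p+\log T$, and $\nu\ge1$. In every $L$-regular environment, the audited algorithm satisfies*

$$
\mathsf{Regret}\le\min\Bigl\{\Bigl(1+\frac C\nu\Bigr)\mathsf{Regret}_{\mathcal A}+CB,\ \ C\nu\,G(B)\Bigr\},
$$

*where $\mathsf{Regret}_{\mathcal A}$ is the regret of $\mathcal A$ run alone in the same environment.*

Both bounds hold in every regular environment. The agent therefore need not decide whether her IVs are valid, nearly valid, weak, or useless. She obtains essentially the performance of $\mathcal A$ or the guarantee, whichever is better.

The proof has three steps. First, any sequence of choices with small regret reveals the oracle's boundary, so imitation turns a good algorithm into a good rule. Second, auditing a rule at distance $\Delta$ from the truth costs at most a constant times

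$$
\min\{n\Delta^2+np/Q^2,\ Q\}.
$$

This cost includes the squared errors of all rules that the audit uses, so these rules are accurate on average even when $\mathcal A$ is not. Third, charges computed from accurate rules track the true regret of $\mathcal A$. A bad algorithm is therefore dismissed in time, and a good one rarely is.

The guarantee extends to rewards in which the unobservables interact with the arm.

**Proposition 1.** *Suppose that arm $i$ pays $R_t(i)$, that $(v_t,z_t,R_t(1),\dots,R_t(K))$ is i.i.d., and that*

$$
\mathbb E[R(i)-R(j)\mid v,z]=\omega_{ij}(v,z)\,v^\top\delta_{ij}
$$

*for unknown functions $\omega_{ij}$ with values in $[1/L,L]$. Define gaps by these conditional means, and let Assumption 1 hold with $\max_i|R(i)|$ in place of $\varepsilon$. Then Theorem 1 remains true if Phase 1 chooses $e_{ij}$ to maximize, over unit vectors $e$,*

$$
\frac1{T_1}\sum_{t\le T_1}\bigl(\mathbb I(a_t=i)-\mathbb I(a_t=j)\bigr)R_t\,\mathbb I(v_t^\top e>0). \tag{2}
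$$

An example is the click model $R(i)=\mathbb I(v^\top\alpha_i>\varepsilon)$ with endogenous $\varepsilon$, provided the conditional density of $\varepsilon$ lies in $[1/L,L]$ over the range of the indices.

### 5.2 The Optimal Trade-off

An environment has *normal noise* if $\varepsilon=g(v,z)+\eta$ for some function $g$, with $\eta$ standard normal and independent of $(v,z)$.

**Theorem 2.** *There is $L'\ge L$, depending only on $K$ and $L$, with the following property. Let $\mathcal E$ be any $L$-regular environment with normal noise, and let $B\ge p$. Every algorithm with regret at most $B$ in $\mathcal E$ has regret at least $c\,G(B)$ in some $L'$-regular environment with the same distribution of $(v,z)$.*

The proof hides a change of coefficients in the noise, as in Section 3, and draws the direction of the change at random. The main difficulty is that the algorithm may choose whom to experiment on in light of its evidence. We show that such targeting gains only a constant factor.

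The restriction $B\ge p+\log T$ in Theorem 1 is harmless, because that much regret is incurred even when the noise distribution is known.

**Proposition 2.** *For $\mathcal E$ as in Theorem 2, every algorithm has regret at least $c\,p\log(1+T/p)$ in some $L'$-regular environment that differs from $\mathcal E$ only in $\alpha_1$.*

An identifying assumption is simply a class $\mathcal V$ of environments. The two theorems give the same trade-off for every such class.

**Corollary 1.** *Let $\mathcal V$ be a class of $L$-regular environments, at least one of which has normal noise. Suppose some algorithm has regret at most $B_0$ throughout $\mathcal V$, and let $B\ge C(B_0+p+\log T)$. Among algorithms with regret at most $B$ throughout $\mathcal V$, the minimax regret over all $L'$-regular environments lies between $c\,G(B)$ and $C\,G(B)$.*

**Corollary 2 (Fixed dimension).** *Fix $p$, and audit IV-Greedy with $B=p+\log T$ and $\nu=1$. The regret is $\mathcal O(\sqrt{T/\log T})$ uniformly over $L$-regular environments. It is $\mathcal O(\log T)$ in those that also satisfy the hypotheses of Li, Luo, and Zhang (2021, Theorem 1). No algorithm with regret $\mathcal O(\log T)$ in an $L$-regular environment with normal noise has worst-case regret $o(\sqrt{T/\log T})$ over $L'$-regular environments.*

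**Corollary 3 (Full insurance).** *The minimax regret over $L'$-regular environments is of order $p^{2/3}T^{1/3}$. Any algorithm acquires this guarantee for a premium of order $p+\log T+(T/p)^{1/3}$, which is $\mathcal O(p)$ when $T\le p^4$. If regret $\mathcal O(p\log T)$ is attainable on a class $\mathcal V$ as in Corollary 1, then it is attainable together with the minimax guarantee if and only if $T=\mathcal O(p^4\log^3T)$.*

## 6 Conclusions

An agent who controls her own actions can check the consequences of an assumption that observational data cannot test. We have shown that a premium $B$ buys a guarantee of order $\sqrt{pT/B}+p^{2/3}T^{1/3}$, for every algorithm and every identifying assumption, and that no better guarantee is possible.

The results have limits. The audit needs the horizon and a bound on $L$, the constants are not optimized in $K$, and the boundaries between arms must be linear. For curved boundaries, testing should again be cheaper than learning. Finding the corresponding trade-off is an open problem.

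---

# Appendix

## A Near-ties

Fix an $L$-regular environment. Call the unit vectors $(e_{ij})$ *accurate* if there is $w^*\in\mathcal W$ such that $\delta_{ij}=s_{ij}\theta_{ij}(w^*)$ with $s_{ij}>0$ for all $i<j$. Except in Lemma 5, Appendices A–C treat $(e_{ij})$ as fixed and accurate.

We take $r\le1/(2L)$, and reduce it further in Lemma 2. Then $1\le\|\theta_{ij}(w)\|\le2$ and $s_{ij}\in[1/(2L),2L]$. The direction of $\theta_{ij}(w)$ is within $\|w-w^*\|\le1/L$ of that of $\delta_{ij}$, so Conditions (ii) and (iii) apply to it. Since $\mathrm{gap}(v,a)=\max_{j\ne a}(v^\top\delta_{ja})_+$,

$$
c\,\mathrm{gap}(v,a)\le\ell_{w^*}(v,a)\le C\,\mathrm{gap}(v,a). \tag{A.1}
$$

**Lemma 1.** *Let $Y=|v^\top u|$ for a unit vector $u$, and let $m\in\{1,2,4\}$.*

*(a) For all $i\neq j$ and $h>0$, $\ \mathbb E[Y^m\,\mathbb I(|v^\top\delta_{ij}|\le hY^m)]\le Ch$.*

*(b) If a policy $\pi$ chooses $a$, then $\mathbb E[Y^m\,\mathbb I(a\ne a^*(v))]\le C\sqrt{\rho(\pi)}$.*

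*(c) For each $w\in\mathcal W$ there is a function $\Gamma_w(v)\ge0$ with $\mathbb E\Gamma_w\le C\|w-w^*\|^2$ such that, for every arm,*

$$
\ell_w\le2\ell_{w^*}+3\Gamma_w\qquad\text{and}\qquad\ell_{w^*}\le2\ell_w+3\Gamma_w .
$$

*Proof.* (a) By Condition (ii), the event $Y\le1$ contributes at most $Ch$. For $k\ge0$, the event $2^k<Y\le2^{k+1}$ contributes at most $2^{m(k+1)-10k}\cdot C2^{m(k+1)}h$. These terms are summable because $2m<10$.

(b) For every $h>0$,

$$
Y^m\,\mathbb I(a\ne a^*)\le\frac{\mathrm{gap}(v,a)}h+\sum_{i<j}Y^m\,\mathbb I(|v^\top\delta_{ij}|\le hY^m).
$$

By (a), the expectation is at most $\rho(\pi)/h+Ch$. Optimize over $h$.

(c) Let $x_{ij}=v^\top\theta_{ij}(w^*)$ and $d_{ij}=v^\top(w_{ij}-w^*_{ij})$, and put

$$
\Gamma_w=\sum_{i<j}|d_{ij}|\,\mathbb I(|x_{ij}|\le2|d_{ij}|).
$$

Part (a) with $m=1$ bounds its mean. If $|x_{ij}|>2|d_{ij}|$, then $x_{ij}$ and $x_{ij}+d_{ij}$ have the same sign and are within a factor of two of each other. Otherwise both are at most $3|d_{ij}|$ in absolute value. Summing over the pairs that contain the given arm proves both inequalities. ∎

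**Lemma 2.** *If $r$ is a small enough constant, there is a constant $c_1\in(0,1]$ with the following property. Let $w\in\mathcal W$, $i<j$, and $h\in(0,1]$, and let $u\perp e_{ij}$ be a unit vector. With probability at least $c_1h$, the pair $i<j$ is an $h$-tie under $w$, $|v^\top u|\ge c_1$, and $F_{ij}$ holds.*

*Proof.* Let $\theta$ be the direction of $\theta_{ij}(w)$, and put $h'=h/(2L)$ and $u'=u-(u^\top\theta)\theta$. Then $|u^\top\theta|\le r$ and $\|u'\|\ge1/2$. By Condition (iii), with probability at least $h'/L$,

$$
|v^\top\theta|\le h',\qquad|v^\top u'|\ge1/(2L),\qquad F_{ij}\text{ holds}.
$$

On this event, $|v^\top\theta_{ij}(w)|\le h$ and $|v^\top u|\ge1/(4L)$. Moreover, $v^\top\theta_{ak}(w^*)\ge1/(2L^2)$ for $a\in\{i,j\}$ and $k\notin\{i,j\}$.

The pair is therefore an $h$-tie unless $|v^\top(\theta_{ak}(w)-\theta_{ak}(w^*))|\ge1/(2L^2)$ for one of these $(a,k)$. By Condition (ii) and Markov's inequality, this exception and $|v^\top\theta|\le h'$ occur together with probability at most $2KLh'(4L^2r)^{10}$. For small $r$, this is at most $h'/(2L)$. ∎

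**Lemma 3.** *Let $w\in\mathcal W$ and $\Delta=\|w-w^*\|>0$. There is a set $D_w$, a Boolean combination of $2K$ half-spaces, such that $\Pr(v\in D_w)\ge c\Delta$ and*

$$
\ell_w(v,a)+\ell_{w^*}(v,a)\ge c\Delta\quad\text{for all }v\in D_w\text{ and all arms }a .
$$

*Proof.* Choose $i<j$ with $\Delta'=\|w_{ij}-w^*_{ij}\|\ge\Delta/K$, and let $h=c_1\Delta'/4$. Let $D_w$ be the set on which $F_{ij}$ holds and the numbers $v^\top\theta_{ij}(w)$ and $v^\top\theta_{ij}(w^*)$ have opposite signs and absolute values at least $h$.

Apply Lemma 2 to the rule $(w+w^*)/2$ and the vector $u=(w_{ij}-w^*_{ij})/\Delta'$. Its event is contained in $D_w$, so $\Pr(v\in D_w)\ge c_1h$. On $D_w$, the sum of the two losses is at least $h$ for arms $i$ and $j$. Every other arm has $\ell_{w^*}\ge1/(2L^2)\ge c\Delta$. ∎

**Lemma 4.** *A tie-breaking period with rule $w$ and width $h\le1$ has expected gap at most $C(\|w-w^*\|^2+h^2)$. On the linear span of $\mathcal W$, which has dimension at most $K^2p$,*

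$$
\mathbb E\psi=M(w^*-w)+b,\qquad cI\preceq M\preceq CI,\qquad\|b\|\le Ch,\qquad\mathbb E[\psi\psi^\top]\preceq\frac ChI .
$$

*Proof.* If there is no tie, Lemma 1(c) and $\ell_{w^*}(v,a^*)=0$ give

$$
\ell_{w^*}(v,a)\le2\ell_w(v,a)+3\Gamma_w\le2\ell_w(v,a^*)+3\Gamma_w\le9\Gamma_w .
$$

If there is a tie, then $\ell_w(v,a)\le h$, so $\ell_{w^*}(v,a)\le2h+3\Gamma_w$. Ties have probability at most $Ch$. The bound on the gap follows from (A.1).

At a tie between $i$ and $j$, averaging over $\xi$ cancels the noise:

$$
\mathbb E[2\xi R\mid v,z]=v^\top\delta_{ij}=s_{ij}\bigl(v^\top(w^*_{ij}-w_{ij})+v^\top\theta_{ij}(w)\bigr).
$$

Let $\mathbb I_{ij}$ indicate this tie. The formula for $\mathbb E\psi$ then holds with $M$ block diagonal and

$$
M_{ij}=\frac{s_{ij}}h\,\mathbb E[\mathbb I_{ij}P_{ij}vv^\top P_{ij}],\qquad
b_{ij}=\frac{s_{ij}}h\,\mathbb E[\mathbb I_{ij}\,(v^\top\theta_{ij}(w))\,P_{ij}v].
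$$

Lemma 2 gives $M\succeq cI$, and Condition (ii) gives $M\preceq CI$. For a unit vector $u\perp e_{ij}$, Condition (ii) also gives

$$
|u^\top b_{ij}|\le C\,\mathbb E[\mathbb I_{ij}|v^\top u|]\le Ch,\qquad
\mathbb E(u^\top\psi_{ij})^2\le\frac2{h^2}\,\mathbb E\bigl[\mathbb I_{ij}(R^4+(v^\top u)^4)\bigr]\le\frac Ch .
$$

At most one block of $\psi$ is nonzero, so $\mathbb E[\psi\psi^\top]$ is block diagonal. ∎

## B Localization and Imitation

**Lemma 5.** *If $C_1$ is large enough, the vectors from Phase 1 are accurate with probability at least $1-1/T$.*

*Proof.* Let $\Sigma=\mathbb E[vv^\top]$ and $\beta=\Sigma^{-1}\mathbb E[v\varepsilon]$, so that $\|\beta\|\le C$. The OLS estimate for arm $i$ is $\alpha_i+\beta+\widehat\Sigma_i^{-1}\widehat m_i$, where

$$
\widehat\Sigma_i=\frac K{T_1}\sum_t\mathbb I(a_t=i)v_tv_t^\top,\qquad
\widehat m_i=\frac K{T_1}\sum_t\mathbb I(a_t=i)v_t(\varepsilon_t-v_t^\top\beta).
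$$

For a unit vector $u$, both $u^\top(\widehat\Sigma_i-\Sigma)u$ and $u^\top\widehat m_i$ are averages of i.i.d. centered variables with sub-exponential norm at most $C$. Apply Bernstein's inequality and a union bound over a $1/4$-net of the sphere (Vershynin 2018, Sections 2.8 and 4.4). For $\gamma\in(0,1)$, all the norms $\|\widehat\Sigma_i-\Sigma\|$ and $\|\widehat m_i\|$ are at most $\gamma$, except with probability $4K9^pe^{-c\gamma^2T_1}$.

For a small constant $\gamma$, this gives $\|\widehat\alpha_i-\widehat\alpha_j-\delta_{ij}\|\le r/(2KL)$. The angle between $e_{ij}$ and $\delta_{ij}$ is then acute, with tangent at most $r/K$. That tangent equals $\|w^*_{ij}\|$, so $w^*\in\mathcal W$. For large $C_1$ the exceptional probability is at most $1/T$. ∎

**Lemma 6.** *Let $v_1,\dots,v_n$ be i.i.d. covariates with $n\ge p$, and let the arms $a_t$ be chosen in any way. If $\widehat w$ minimizes $\sum_t\ell_w(v_t,a_t)$ over $\mathcal W$, then*

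$$
n\,\mathbb E\|\widehat w-w^*\|^2\le C\,\mathbb E\sum_t\mathrm{gap}(v_t,a_t)+Cp\sqrt{p/n}.
$$

*Proof.* Let $\mathsf P$ and $\mathsf P_n$ be the true and empirical distributions of $v$, and define

$$
\zeta=\sup_{w\ne w^*}\frac{(\mathsf P(D_w)-\mathsf P_n(D_w))_+^2}{\mathsf P(D_w)} .
$$

The relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1) states that $\Pr(\zeta>x)\le4Se^{-nx/4}$. Here $S$ is the largest number of subsets that the class $\{D_w\}$ cuts out of $2n$ points. By Sauer's lemma for half-spaces, $\log S\le Cp\log(en/p)$. Integrating the tail gives

$$
\mathbb E\zeta^2\le C(p/n)^2\log^2(en/p)\le C(p/n)^{3/2}.
$$

Let $\Delta=\|\widehat w-w^*\|$, which we may assume positive. The definition of $\zeta$ implies $\mathsf P(D_w)\le2\mathsf P_n(D_w)+\zeta$. By Lemma 3, $c\Delta\le2\mathsf P_n(D_{\widehat w})+\zeta$, and hence

$$
\Delta^2\le C\Delta\,\mathsf P_n(D_{\widehat w})+C\zeta^2 .
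$$

Lemma 3 and the optimality of $\widehat w$ also give

$$
c\Delta\,n\mathsf P_n(D_{\widehat w})\le\sum_t(\ell_{\widehat w}+\ell_{w^*})(v_t,a_t)\le2\sum_t\ell_{w^*}(v_t,a_t).
$$

Combine the last three displays with (A.1). ∎

## C The Two Procedures

Define the *cost* of a sequence of tie-breaking periods with rules $w_t$ and widths $h_t$ as

$$
\sum_t\bigl(\|w_t-w^*\|^2+h_t^2\bigr).
$$

We call the two parts the *error cost* and the *width cost*. By Lemma 4, the regret of these periods is at most $C$ times their expected cost.

**Lemma 7.** *If $C_2$ is a large enough constant, the first $n$ steps of Learn have expected cost at most $Cp^{2/3}n^{1/3}$.*

*Proof.* Let $d_t=\mathbb E\|w_t-w^*\|^2$ and $\gamma_t=C_2/(t+p)$. Lemma 4 gives

$$
2(w-w^*)^\top\mathbb E\psi\le-c\|w-w^*\|^2+Ch^2,\qquad\mathbb E\|\psi\|^2\le Cp/h .
$$

Projection onto $\mathcal W$ does not increase the distance to $w^*$, so

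$$
d_{t+1}\le(1-c\gamma_t)d_t+C\gamma_th_t^2+C\gamma_t^2p/h_t .
$$

Take $C_2\ge1/c$. Since $p/(t+p)=h_t^3$, we obtain $(t+p)d_{t+1}\le(t+p-1)d_t+Ch_t^2$. Summing and using $d_1\le1$ gives $(t+p-1)d_t\le Cp^{2/3}(t+p)^{1/3}$, that is, $d_t\le Ch_t^2$. Finally, $\sum_{t\le n}h_t^2\le3p^{2/3}n^{1/3}$. ∎

**Lemma 8.** *There are constants $C_3,C_4\ge1$ with the following property. Let $n\ge p$, $Q\ge p^{2/3}n^{1/3}$, and $\Delta=\|w-w^*\|$. The expected cost of* Audit$(w,n,Q)$ *is at most*

$$
C\min\{n\Delta^2+np/Q^2,\ Q\}.
$$

*Proof.* Note that $\Delta\le1$, $h\le1$, and $nh^2=np/Q^2\le Q$. If $Q>n$, the procedure never leaves its first level. Its cost is then $n(\Delta^2+h^2)\le2Q$, and the claim holds. So assume $Q\le n$.

**Step 1: The schedule.** Stage $k-1$ lasts at least $2^kQ$ periods. Hence only stages with $2^k\le n/Q$ can start, and all sums over $k$ below are restricted to these. For such stages $2^kh^2\le1$, so $J_k\ge0$ and

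$$
(2^kh^2)^{1/4}\le2^{-J_k}<2(2^kh^2)^{1/4}. \tag{C.1}
$$

In particular, $2^{k-j}Q\ge hQ\ge1$ for $j\le J_k$. Level $j$ therefore lasts at most $4C_42^{k-j}Q$ periods, and its width is at most $2^{-k/2}\le1$. Its width cost is at most $4C_42^kQ\,8^jh^2$.

**Step 2: One test.** Let $\mu$ be the mean score at level $j$ of stage $k$. By Lemma 4,

$$
c\Delta-C2^{-k/2}\le\|\mu\|\le C\Delta+C2^{-k/2}. \tag{C.2}
$$

Each half-sample average has a covariance matrix $\Omega$ with

$$
\|\Omega\|\le\frac C{N4^jh}\le\frac{C\,2^{-k-j}}{C_4\sqrt p}.
$$

The halves are independent and the dimension is at most $K^2p$. Thus $\mathbb EU=\|\mu\|^2$ and

$$
\operatorname{Var}U=\operatorname{tr}(\Omega^2)+2\mu^\top\Omega\mu\le\frac{C\,2^{-j}}{C_4}\bigl(4^{-k}+2^{-k}\|\mu\|^2\bigr), \tag{C.3}
$$

where $C$ does not depend on $C_3$ or $C_4$.

Using (C.2), choose $C_3$ so that $\Delta^2\le2^{-k}$ implies $\|\mu\|^2\le\frac12C_32^{-k}$. Then choose $C_5\ge1$ so that $\Delta^2\ge C_52^{-k}$ implies $\|\mu\|^2\ge2C_32^{-k}$. By (C.3) and Chebyshev's inequality, a large $C_4$ ensures that

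- if $\Delta^2\le2^{-k}$, an alarm has probability at most $1/16$;
- if $\Delta^2\ge C_52^{-k}$, the absence of an alarm has probability at most $2^{-j}/8$.

Different levels use independent data.

**Step 3: The cost is always at most $CQ$.** By Step 1, the definition of $J_k$, and (C.1), the width cost of stage $k$ is at most

$$
C2^kQ\,8^{J_k}h^2\le CQ\,2^{-J_k}\le CQ\,(2^kh^2)^{1/4}.
$$

These terms sum to at most $CQ$. If Learn is called, it costs at most $CQ$ in expectation by Lemma 7.

It remains to bound the error cost of the stages, for which we may assume $\Delta>0$. Let $k^*$ be the first $k\ge0$ with $2^k\Delta^2\ge C_5$, so that $2^{k^*}\Delta^2\le2C_5$. From a stage $k\ge k^*$, the procedure moves on to stage $k+1$ with probability at most $\sum_j2^{-j}/8\le1/4$. Stage $k$ lasts at most $C2^kQ$ periods. The expected error cost is therefore at most

$$
CQ\Delta^2\,2^{k^*}\Bigl(1+\sum_{i\ge0}2^i4^{-i}\Bigr)\le CQ .
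$$

This proves the lemma when $n\Delta^2>Q$.

**Step 4: The cost of a good rule.** Suppose $n\Delta^2\le Q$. Then $\Delta^2\le2^{-k}$ in every stage, so level $j$ is reached with probability at most $16^{-j}$. The error cost of the stages is at most $n\Delta^2$. Their expected width cost is at most

$$
C\sum_k2^kQh^2\sum_j8^j16^{-j}\le Cnh^2 .
$$

By (C.1), Learn is called with probability at most

$$
\sum_k16^{-J_k-1}\le\sum_k2^kh^2\le2nh^2/Q .
$$

It therefore adds at most $Cnh^2$ to the expected cost. ∎

## D Proof of Theorem 1

Any period has conditional expected gap at most $C$. By Lemma 5, Phase 1 and the event that it is inaccurate together contribute at most $C(p+\log T)$ to the regret. This is at most $C\min\{B,G\}$. From now on we condition on an accurate Phase 1.

Consider a virtual run in which $\mathcal A$ is never dismissed and the audit of the last epoch is completed on extra data. It agrees with the actual run until dismissal. In the virtual run, $\mathcal A$ faces at most $T$ i.i.d. periods that are independent of Phase 1, and it observes the rewards of its own choices. Hence, if $A_l$ is its expected total gap in epoch $l$,

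$$
\sum_lA_l\le\mathsf{Regret}_{\mathcal A}. \tag{D.1}
$$

**Audit periods.** Lemma 6 with $n=\nu n_{l-1}$ gives, for $l\ge1$,

$$
n_l\,\mathbb E\|w^l-w^*\|^2\le CA_{l-1}/\nu+Cp\,2^{-l/2}.
$$

For $l=0$ the left side is at most $p$. Every epoch that starts has $n_l\le T$, so $\sum_l(n_l/T)^{1/3}\le C$. It follows that

$$
\sum_lQ_l\le CG,\qquad\sum_l\frac{n_lp}{Q_l^2}=\frac{pT}{G^2}\sum_l\Bigl(\frac{n_l}T\Bigr)^{1/3}\le CB .
$$

Since $Q_l\ge p^{2/3}n_l^{1/3}$, Lemma 8 applies to each epoch, conditionally on the past. Let $X$ be the expected total cost of all audit periods in the virtual run. Then

$$
X\le C\min\{\mathsf{Regret}_{\mathcal A}/\nu+B,\ G\}. \tag{D.2}
$$

The audit periods contribute at most $CX$ to the regret.

**Charges.** For a delegated period $t$, let $w_t$ be the rule used for its charge. This rule is fixed before $v_t$ arrives, and each audit period's rule is used for at most $\nu$ charges. Lemma 1(c) therefore gives

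$$
\mathbb E\sum_{t\text{ delegated}}\Gamma_{w_t}(v_t)\le C\nu X. \tag{D.3}
$$

**The first bound.** By Lemma 1(c), (A.1), (D.1), and (D.3), the expected total charge is at most $C(\mathsf{Regret}_{\mathcal A}+\nu X)$. By Markov's inequality, dismissal has probability at most $C(\mathsf{Regret}_{\mathcal A}+\nu X)/(\nu G)$.

Given dismissal, Phase 3 has regret at most $CG$ by Lemma 7. Phase 3 thus contributes at most $C(\mathsf{Regret}_{\mathcal A}/\nu+X)$. The delegated periods contribute at most $\mathsf{Regret}_{\mathcal A}$ by (D.1). Adding the contributions and using (D.2) proves the first bound.

**The second bound.** Exclude the period that triggers dismissal, if there is one. The other delegated periods of the actual run have total charge at most $\nu G$. By (A.1), Lemma 1(c), (D.2), and (D.3), their regret is at most $C(\nu G+\nu X)\le C\nu G$.

The gap in the triggering period is at most $C\max_{t\le T}\max_{i,j}|v_t^\top\delta_{ij}|$. Third moments are bounded, so this has expectation at most $CT^{1/3}\le CG$. The audit periods and Phase 3 each contribute at most $CG$. ∎

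## E Proofs of Theorem 2 and Proposition 2

For $u\perp\delta_{12}$, let $\alpha^u$ be the coefficients of $\mathcal E$ with $\alpha_1$ replaced by $\alpha_1+u$. Let $\rho_u$ and $a_u^*$ be the corresponding expected gap and oracle. Let $\Pi$ be the projection onto $\delta_{12}^\perp$.

A *perturbation* $\mathcal E_u$ has coefficients $\alpha^u$, the same distribution of $(v,z)$ as $\mathcal E$, and noise $\varepsilon^u$. We require $\varepsilon^u-\varepsilon$ to be a function of $v$ bounded in absolute value by $|v^\top u|$.

**Lemma 9.** *There are constants $L'\ge L$ and $r_0>0$ such that every perturbation with $\|u\|\le r_0$ is $L'$-regular. Moreover, for $\|u\|,\|u'\|\le r_0$ and every policy $\pi$,*

$$
\rho_u(\pi)+\rho_{u'}(\pi)\ge c\|u-u'\|^2. \tag{E.1}
$$

*Proof.* For small $\|u\|$, each contrast keeps at least half its length, and its direction moves by at most $1/(2L)$. Conditions (i) and (ii) then hold with a larger constant, because $|\varepsilon^u|\le|\varepsilon|+|v^\top u|$.

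For Condition (iii), the inequalities defining $F_{ij}$ persist with margin $1/(2L)$ unless $|v^\top u|>1/(2L)$. By Condition (ii), this exception and $|v^\top\theta|\le h$ occur together with probability at most $Lh(2L\|u\|)^{10}$. For small $\|u\|$ this is at most $h/(2L)$. This determines $L'$.

Now take $e_{ij}=\delta_{ij}/\|\delta_{ij}\|$, with the radius $r$ that corresponds to $L'$. After reducing $r_0$, these vectors are accurate for every $\mathcal E_u$ with $\|u\|\le r_0$. The true rule $w(u)$ satisfies $w_{12}(u)=u/\|\delta_{12}\|$. Apply Lemma 3 in $\mathcal E_u$ with $w=w(u')$, and use (A.1) in both environments. This gives (E.1). ∎

The next lemma follows the use of the van Trees inequality by Goldenshluger and Zeevi (2013). Step 1 of the proof of Theorem 2 then bounds information by regret, as in Keskin and Zeevi (2014).

Give $u$ independent coordinates in an orthonormal basis of $\delta_{12}^\perp$. Let each have a smooth density supported on $[-r_0/\sqrt p,\,r_0/\sqrt p]$, with Fisher information at most $Cp$.

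**Lemma 10.** *Consider a family of perturbations whose conditional mean reward $m_u(v,z,a)$ is Lipschitz in $u$ with constant $C\|v\|$, and is almost surely differentiable at each $u$. Put*

$$
I_t=\mathbb E\sum_{s\le t}\|\nabla_um_u(v_s,z_s,a_s)\|^2,
$$

*where the expectation includes the prior. Every policy $\widehat\pi$ computed from the first $t$ periods satisfies $\mathbb E\rho_u(\widehat\pi)\ge cp^2/(I_t+p^2)$.*

*Proof.* The likelihood depends on $u$ only through the normal densities of the rewards. It is absolutely continuous in $u$, and its score is the martingale $\sum_s\eta_s\nabla_um_u(v_s,z_s,a_s)$. The prior mean of the trace of the Fisher information is therefore $I_t$. The multivariate van Trees inequality (Gill and Levit 1995) states that every estimator $\widehat u$ satisfies

$$
\mathbb E\|\widehat u-u\|^2\ge\frac{(p-1)^2}{I_t+I_{\rm prior}},
$$

where $I_{\rm prior}\le Cp^2$ is the trace of the information of the prior.

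Let $\widehat u$ minimize $u'\mapsto\rho_{u'}(\widehat\pi)$ over $\|u'\|\le r_0$. By (E.1), $c\|\widehat u-u\|^2\le2\rho_u(\widehat\pi)$. ∎

**Proof of Proposition 2.** Take $\varepsilon^u=\varepsilon$. Then $\|\nabla_um_u\|\le\|v\|$, so $I_t\le Cpt$. Lemma 10 gives $\mathbb E\rho_u(\pi_{t+1})\ge cp/(t+p)$. Sum over $t=0,\dots,T-1$. ∎

**Proof of Theorem 2.**

**Step 1: The term $p^{2/3}T^{1/3}$.** Take

$$
\varepsilon^u=\varepsilon-\max_iv^\top\alpha_i^u+\max_iv^\top\alpha_i .
$$

Then $\nabla_um_u=\bigl(\mathbb I(a=1)-\mathbb I(a_u^*(v)=1)\bigr)\Pi v$, which vanishes unless the arm is suboptimal. Let $\bar R$ be the supremum of the algorithm's regret over this family, with $\|u\|\le r_0$. Apply Lemma 1(b) to each coordinate, and then the Cauchy–Schwarz inequality:

$$
I_T\le Cp\sum_t\mathbb E\sqrt{\rho_u(\pi_t)}\le Cp\sqrt{T\bar R}.
$$

Lemma 10, applied to the average of $\pi_1,\dots,\pi_T$, gives

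$$
\frac{\bar R}T\ge\frac{cp}{\sqrt{T\bar R}+p}.
$$

If $\sqrt{T\bar R}\le p$, this gives $\bar R\ge cT$. Otherwise it gives $\bar R^{3/2}\ge cp\sqrt T$. Since $T\ge p$, both cases yield $\bar R\ge cp^{2/3}T^{1/3}$.

**Step 2: A hidden change in a random direction.** Now take

$$
\varepsilon^u=\varepsilon-(v^\top u)\,\mathbb I(a^*(v)=1),
$$

where $a^*$ is the oracle of $\mathcal E$. Define the following functions of the history:

$$
x_t=\bigl(\mathbb I(a_t=1)-\mathbb I(a^*(v_t)=1)\bigr)\Pi v_t,\qquad
y_t=R_t-v_t^\top\alpha_{a_t}-g(v_t,z_t),\qquad
S_t=\sum_{s\le t}x_sy_s .
$$

In $\mathcal E_u$ we have $y_t=x_t^\top u+\eta_t$. Draw $u$ from $\mathcal N(0,\tau^2\Pi)$, where $\tau^2=\kappa/\sqrt{pTB}$ and $\kappa$ is a small constant. Write $P_u$ for the law of the history in $\mathcal E_u$, and $\bar P$ for the mixture.

Under $\bar P$, the posterior of $u$ after $t$ periods is normal, with some covariance $V_t\preceq\tau^2\Pi$ and mean $V_tS_t$. Given the past and $(v_t,z_t,a_t)$, the variable $y_t$ is thus standard normal under $P_0$. Under $\bar P$ it is $\mathcal N(\mu_t,1+q_t)$, with

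$$
\mu_t=x_t^\top V_{t-1}S_{t-1},\qquad q_t=x_t^\top V_{t-1}x_t .
$$

The Kullback–Leibler divergence of the first law from the second is

$$
\frac12\Bigl(\log(1+q_t)-\frac{q_t}{1+q_t}+\frac{\mu_t^2}{1+q_t}\Bigr)\le\frac{q_t^2+\mu_t^2}2 .
$$

Let $\rho_t=\rho_0(\pi_t)$, which is determined by the history before $t$. The vector $x_t$ vanishes unless $a_t\ne a^*(v_t)$. Conditionally on that history, Lemma 1(b) gives, under $P_0$,

$$
\mathbb E\|x_t\|^2\le Cp\sqrt{\rho_t},\qquad
\mathbb Eq_t^2\le\tau^4\,\mathbb E\|x_t\|^4\le C\tau^4p^2\sqrt{\rho_t},\qquad
\mathbb E\mu_t^2\le C\tau^4\|S_{t-1}\|^2\sqrt{\rho_t}.
$$

The last inequality limits the gain from targeted experiments.

**Step 3: The change is not detected.** Let $\chi_t=\mathbb I(\rho_1+\dots+\rho_t\le8B)$, and truncate the history to the periods with $\chi_t=1$. The event $H=\{\chi_T=1\}$ is determined by the truncated history. By Markov's inequality, $P_0(H)\ge7/8$.

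Put $n=\sqrt{8TB}$, so that $n\ge p$. On every path, $\sum_t\chi_t\sqrt{\rho_t}\le n$. Under $P_0$ the process $S_t$ is a martingale, and Doob's inequality gives

$$
\mathbb E\max_t\chi_t\|S_{t-1}\|^2\le4\,\mathbb E\sum_t\chi_t\|x_t\|^2\le Cpn .
$$

By the chain rule, the divergence between the laws of the truncated history under $P_0$ and $\bar P$ is at most

$$
C\tau^4\,\mathbb E\sum_t\chi_t\sqrt{\rho_t}\,\bigl(p^2+\|S_{t-1}\|^2\bigr)\le C\tau^4(p^2n+pn^2)\le C\kappa^2 .
$$

For small $\kappa$, Pinsker's inequality gives $\bar P(H)\ge3/4$.

**Step 4: The change is costly.** The variable $\|u\|^2/\tau^2$ is chi-squared with $p-1$ degrees of freedom, and $p\tau^2\le\kappa$. For small $c$ and $\kappa$, the event $cp\tau^2\le\|u\|^2\le r_0^2$ therefore has probability at least $7/8$. Hence some $u$ in this range has $P_u(H)\ge1/2$.

On $H$, (E.1) gives $\sum_t\rho_u(\pi_t)\ge cT\|u\|^2-8B$. Since $Tp\tau^2=\kappa\sqrt{pT/B}$, the regret in this $\mathcal E_u$ is at least

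$$
c_2\sqrt{pT/B}-4B
$$

for a constant $c_2>0$. If $c_2\sqrt{pT/B}\ge8B$, this is at least $\frac12c_2\sqrt{pT/B}$, and together with Step 1 it proves the theorem. Otherwise $B\ge c(pT)^{1/3}$, so $\sqrt{pT/B}\le C(pT)^{1/3}$ and Step 1 alone suffices. ∎

## F Remaining Proofs

**Proof of Proposition 1.** Inequality (A.1) still holds, because the weights $\omega_{ij}$ are bounded above and below. For the same reason, Lemma 1(b) changes only by a constant. In Lemma 4, the weight $\omega_{ij}$ enters the expectations that define $M_{ij}$ and $b_{ij}$, which again changes only constants. Lemmas 2, 3, and 6–8 and Appendix D use nothing else about the rewards. It remains to prove Lemma 5 for the new estimator.

The mean of (2) at $e$ falls short of its mean at $\delta_{ij}/\|\delta_{ij}\|$ by

$$
\frac1K\,\mathbb E\Bigl[\omega_{ij}\,|v^\top\delta_{ij}|\;\bigl|\mathbb I(v^\top e>0)-\mathbb I(v^\top\delta_{ij}>0)\bigr|\Bigr].
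$$

This shortfall is nondecreasing as $e$ moves along a great circle from $\delta_{ij}/\|\delta_{ij}\|$ to its antipode, because the regions of disagreement are nested. It is at least a constant $c_3>0$ when the angle equals $\arctan(r/K)$. To see this, center $\mathcal W$ at the true directions, and use the set $D_w$ constructed in Lemma 3 for a rule $w$ whose only nonzero block is $w_{ij}$.

Next, truncate the rewards at a large constant. By Bernstein's inequality, the discarded parts change (2) and its mean by at most $c_3/10$, uniformly in $e$, except with probability $Ce^{-cT_1}$. For the truncated criterion, the expected uniform deviation from the mean is at most $C\sqrt{p/T_1}$, since these half-spaces have VC dimension $p$. By the bounded differences inequality, the deviation exceeds its expectation by $c_3/10$ with probability at most $e^{-cT_1}$.

For large $C_1$, with probability at least $1-1/T$, criterion (2) is thus uniformly within less than $c_3/2$ of its mean for all pairs. Each maximizer is then within angle $\arctan(r/K)$ of $\delta_{ij}$, so the vectors are accurate. ∎

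**Proof of Corollary 1.** The lower bound is Theorem 2. For the upper bound, audit the given algorithm with regularity constant $L'$, with $\nu=1$, and with premium $B/C'$ for a large constant $C'$. By Theorem 1, its regret on $\mathcal V$ is at most $B$. Its worst-case regret is at most $CG(B/C')\le C\sqrt{C'}\,G(B)$. ∎

**Proof of Corollary 2.** For fixed $p$ and $B$ of order $\log T$, the guarantee $G(B)$ is of order $\sqrt{T/\log T}$. Apply Theorems 1 and 2, together with Theorem 1 of Li, Luo, and Zhang (2021). ∎

**Proof of Corollary 3.** If $B\ge(T/p)^{1/3}$, then $G(B)\le2p^{2/3}T^{1/3}$. Theorem 1 gives the upper bounds, and Step 1 of the proof of Theorem 2 gives the minimax lower bound. For the last claim, apply Corollary 1 with $B$ of order $p\log T$. The guarantee is $\mathcal O(p^{2/3}T^{1/3})$ exactly when $\sqrt{T/\log T}=\mathcal O(p^{2/3}T^{1/3})$, that is, when $T=\mathcal O(p^4\log^3T)$. ∎
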